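# Tail Accuracy of Chi-Square p-Values for Ultrahigh Dimensional Categorical Data With Many Classes

Claude

*Autonomous unpublished manuscript*

Screening $p$ categorical predictors by chi-square tests relies on p-values of order $1/p$, often computed from large tables. We determine how large the expected counts must be to guarantee their accuracy. Consider a two-way table under independence, with arbitrary fixed margins, $\nu$ degrees of freedom, and smallest expected count $\mu\ge C\log\nu$. At nominal level $e^{-\ell}\le0.3$, the relative error of Pearson's p-value is at most $C(1+\ell/\nu)\sqrt{\ell/\mu}$ whenever this quantity is small. All constants are absolute. The resulting rule, $\mu\gg\ell+\ell^3/\nu^2$, cannot be weakened in general. For $n\le p$ observations in $K\ge3$ equal classes, and a binary predictor whose frequency stays away from $0$, $1/2$, and $1$, Pearson's p-values are accurate down to $1/p$ if and only if $\log p=o(\min\{(nK)^{1/3},n/K\})$. A hybrid of the Pearson and likelihood ratio statistics needs only $\mu\gg\ell+\log\nu$, for every table shape. Under a marginal signal condition, this gives a screening consistent procedure with an explicit threshold and diverging $K$.

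KEY WORDS: Cochran's rule; Contingency table; Cramér-type moderate deviation; Feature screening.

## 1. INTRODUCTION

Sure independence screening (Fan and Lv 2008) ranks predictors by a marginal statistic and discards those below a threshold. Huang, Li, and Wang (2014) developed it for categorical data, using Pearson's statistic and a fixed number $K$ of response classes. They showed that a consistent threshold exists, recommended chi-square p-values for comparing predictors with different numbers of levels, and left a diverging $K$ open. Cui, Li, and Zhong (2015) later allowed $K$ to grow for continuous predictors, and Guo et al. (2023) calibrated screening thresholds by sample splitting. Recent work on categorical screening still treats a growing number of categories as a theoretical obstacle (Zhang 2026).

The p-value is what makes chi-square screening practical. It puts tables of different shapes on one scale and says how many noise predictors a threshold will admit. However, applications such as keyword classification use it in an unusual way. The level is of order $1/p$, and the observations are spread over many classes. Cochran's (1954) rule on expected counts was designed for levels such as 5%. At level $1/p$, one needs a small *relative* error in the far tail, uniformly in the size of the table.

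Existing theory covers only parts of this problem. For a fixed number of cells, multivariate Cramér-type theorems reach levels $e^{-\ell}$ with $\ell=o(n^{1/3})$; see von Bahr (1967) and, for refined error terms, Fang, Liu, and Shao (2023). The bounds of Fang and Koike (2023) for norms of independent sums allow a growing dimension, but deteriorate with it. For one-way tables with many cells and known cell probabilities, Morris (1975) proved a central limit theorem. Kallenberg (1985) and Mirakhmedov (2020) studied their tails on the logarithmic scale or relative to the normal law. We know of no result that identifies the range of validity of chi-square p-values for growing two-way tables.

This article gives such a result. We prove a finite sample bound on the relative error that depends on the table only through its degrees of freedom $\nu$ and smallest expected count $\mu$, provided $\mu\ge C\log\nu$. We show that the range it yields is exact for balanced classes and a skewed binary predictor. In that setting, additional classes first *improve* the approximation. The admissible order of $\log p$ rises from $n^{1/3}$ to $n^{1/2}$ as $K$ grows to $\sqrt n$, and then falls. We also construct a statistic for which the cubic dependence on $\log p$ disappears.

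The proof starts from the partition of a table into $2\times2$ tables (Irwin 1949; Lancaster 1949) and from conditional quantile coupling (Komlós, Major, and Tusnády 1975). For one $2\times2$ table we use a signed root expansion, in the spirit of Barndorff-Nielsen (1986), Harremoës and Tusnády (2012), and Zubkov and Serov (2013). Adding up the $\nu$ coupling errors would lose a power of $\nu$. The main work is to show that they cancel even when the length of the underlying Gaussian vector is fixed at an extreme value.

Section 2 describes the procedure and states the results. Section 3 gives two examples, and Section 4 concludes. All proofs are in the Appendices.

## 2. THE p-VALUE BASED SCREENING PROCEDURE

### 2.1 Sure Independence Screening

We observe $n$ independent copies of a label $Y\in\{1,\dots,K\}$ and predictors $X_j\in\{1,\dots,R_j\}$, $1\le j\le p$. Cross-classifying $Y$ with one predictor gives a $K\times R$ table $(O_{kr})$, where $K,R\ge2$. Denote its margins by $n_{k\cdot}$ and $n_{\cdot r}$, and put

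$$\mu_{kr}=n_{k\cdot}n_{\cdot r}/n,\qquad \mu=\min_{k,r}\mu_{kr},\qquad \nu=(K-1)(R-1).$$

If the predictor is independent of $Y$, the law of the table given its margins is

$$P\{(O_{kr})\}=\frac{\prod_kn_{k\cdot}!\,\prod_rn_{\cdot r}!}{n!\,\prod_{k,r}O_{kr}!}.\tag{2.1}$$

The Pearson and likelihood ratio statistics are

$$T_P=\sum_{k,r}\frac{(O_{kr}-\mu_{kr})^2}{\mu_{kr}},\qquad T_L=2\sum_{k,r}O_{kr}\log\frac{O_{kr}}{\mu_{kr}}.$$

We also consider the hybrid statistic

$$T_H=\begin{cases}T_P,&T_P<2\nu,\\ \max(T_L,2\nu),&T_P\ge2\nu.\end{cases}\tag{2.2}$$

Let $\bar F(x)=P(\chi^2_\nu\ge x)$. For any of the three statistics $T$, the nominal p-value of predictor $j$ is $\widehat P_j=\bar F(T)$, computed from its own table. The selected model is $\widehat{\mathcal S}=\{j:\widehat P_j\le p_c\}$.

### 2.2 Theoretical Properties

We consider critical values $x\ge\nu$, which covers every nominal level up to $0.3$. Write

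$$\ell=\ell(x)=\log\{1/\bar F(x)\}\ge\log2,\qquad \mathrm{RE}(T,x)=\left|\frac{P(T\ge x)}{\bar F(x)}-1\right|,$$

where $P$ is the law (2.1).

**Theorem 1.** (Relative Error of Pearson's p-Value) There are absolute constants $c,C>0$ with the following property. Let the margins satisfy $\mu\ge C\log\nu$, let $x\ge\nu$, and suppose that

$$\varepsilon_P=\Big(1+\frac\ell\nu\Big)\sqrt{\frac\ell\mu}\le c.$$

Then $\mathrm{RE}(T_P,x)\le C\varepsilon_P$.

Both $K$ and $R$ may diverge, and the margins may be arbitrarily unbalanced. At levels below $1/\nu$, the condition $\mu\ge C\log\nu$ follows from the smallness of $\varepsilon_P$. The theorem then gives a far tail version of Cochran's rule:

$$\mu\gg\ell+\ell^3/\nu^2.\tag{2.3}$$

The next theorem shows that both terms are needed, however $\nu\ge2$ grows.

**Theorem 2.** (Exact Range) Let $n\to\infty$. Consider $K\times2$ tables with $K=K_n\ge3$ equal row totals, and with $n_{\cdot1}/n$ in a fixed compact subset of $(0,1/2)$. Let $\ell_n\to\infty$. If

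$$\sup\{\mathrm{RE}(T_P,x):x\ge\nu,\ \ell(x)\le\ell_n\}\to0,\tag{2.4}$$

then $\ell_n=o(\min\{(nK)^{1/3},n/K\})$. The converse holds whenever $\ell_n\ge\log K$.

The proof exhibits two kinds of failure. For $K\ll\sqrt n$, skewness makes some p-values too small. For $K\gtrsim\sqrt n$, a deficit in variance makes some too large. The first failure can be removed.

**Theorem 3.** (Likelihood Ratio and Hybrid p-Values) There are absolute constants $c,C>0$ such that the following hold for $\mu\ge C\log\nu$ and $x\ge\nu$.

(a) If $\varepsilon_L=\sqrt{\ell/\mu}+\sqrt{\nu\ell}/\mu\le c$, then $\mathrm{RE}(T_L,x)\le C\varepsilon_L$.

(b) If $\ell\le c\mu$, then $\mathrm{RE}(T_H,x)\le C\sqrt{\ell/\mu}$.

The guarantee for $T_P$ is the better one when $\ell\ll\nu$, and that for $T_L$ when $\ell\gg\nu$. The hybrid obtains both, and its error bound does not involve $\nu$.

### 2.3 Interaction Screening

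Huang, Li, and Wang (2014) regard two binary predictors as interacting when they are dependent given $Y$. Each class then supplies a $2\times2$ table. Let $n_k$ be the size of class $k$ and $T_{P,k}$ the Pearson statistic of its table. Using the correction of Pearson (1947), define

$$T_I=\sum_{k=1}^K(1-1/n_k)T_{P,k}.$$

Without interaction, the $K$ tables are independent given their margins, and each follows (2.1).

**Theorem 4.** (Interaction p-Values) Under this conditional law, Theorem 1 holds for $T_I$, with $\nu=K$ and with $\mu$ the smallest of the $4K$ expected counts.

### 2.4 Tuning Parameter Selection

We return to random sampling and choose $p_c$. Let $\mathcal S_T$ be the set of relevant predictors, and define

$$\nu_j=(K-1)(R_j-1),\qquad \mu_j^*=n\min_kP(Y=k)\min_rP(X_j=r).$$

Both $K$ and the $R_j$ may grow with $n$. We use the following conditions.

- (C1) (*Expected Counts*) We have $p\ge n$ and $\min_j\mu^*_j/\log p\to\infty$.
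- (C2) (*Marginal Signal*) Each $X_j$ with $j\notin\mathcal S_T$ is independent of $Y$. For $j\in\mathcal S_T$, the sum $\omega_j=\sum_{k,r}|\mathrm{cov}\{I(Y=k),I(X_j=r)\}|$ exceeds a constant $\omega_{\min}>0$.
- (C3) (*Skewness*) We have $\min_j\mu^*_j\nu_j^2/(\log p)^3\to\infty$.

**Theorem 5.** (Calibrated Screening Consistency) Assume (C1) and (C2), use $T_H$, and let $p^{-2}\le p_c\le0.3$. Then

$$P(j\in\widehat{\mathcal S})=\{1+o(1)\}p_c\quad\text{uniformly in }j\notin\mathcal S_T,$$

and $P(\widehat{\mathcal S}\supset\mathcal S_T)\to1$. If also $pp_c\to0$, then $P(\widehat{\mathcal S}=\mathcal S_T)\to1$. Under (C1)–(C3), the same conclusions hold for $T_P$.

Thus, when $|\mathcal S_T|=o(p)$, the choice $p_c=\lambda/p$ with fixed $\lambda>0$ retains $\lambda+o(1)$ irrelevant predictors on average. The predictors may depend on one another in any way consistent with (C2).

## 3. EXAMPLES

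### 3.1 Example 1: Many Balanced Classes

In the setting of Theorem 2, let $K\asymp n^\kappa$ and $\log p\asymp n^\zeta$, with $0\le\kappa<1$ and $\zeta>0$. Pearson's p-values are accurate down to $1/p$ if and only if

$$\zeta<\min\{(1+\kappa)/3,\ 1-\kappa\}.$$

For the hybrid statistic, $\zeta<1-\kappa$ suffices. With fixed $K$, the screening theory of Huang, Li, and Wang (2014) allows every $\zeta<1$. The hybrid p-value covers that whole range, whereas Pearson's covers only $\zeta<1/3$.

### 3.2 Example 2: A Single 2 × 2 Table

Let all four margins equal $2\mu$, so that each statistic is a nondecreasing function of $|O_{11}-\mu|$. Take a value $o$ lying $z$ standard deviations above $\mu$, where $2\le z\le c\sqrt\mu$. By Step 1 of Appendix A, $P(O_{11}=o)/P(O_{11}\ge o)\asymp z/\sqrt\mu$, and the corresponding level has $\ell\asymp z^2$. The exact tail therefore has relative jumps of order $\sqrt{\ell/\mu}$, which no continuous reference law can follow. Hence the order of the bound in Theorem 3(b) cannot be improved uniformly over tables.

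## 4. CONCLUDING REMARKS

Three questions remain. First, our constants are not explicit, so (2.3) gives an order of magnitude and not a numerical cutoff. Second, Theorem 2 shows that (2.3) is the best general rule in terms of $\mu$ and $\nu$, but special margins may allow a wider range. A criterion that is exact for every set of margins would be useful. Third, we do not know whether the condition $\mu\ge C\log\nu$ is needed at levels above $1/\nu$.

## APPENDIX A: PROOF OF THEOREMS 1, 3, AND 4

There are seven steps. Steps 1 and 2 construct the table from a Gaussian vector $\xi$. Steps 3–6 compare the statistics with $\|\xi\|^2$ on each sphere. Step 7 integrates over the radius. Throughout, $c$ and $C$ are absolute constants that may change between lines, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $f_\nu$ is the $\chi^2_\nu$ density.

**Step 1.** Consider a $2\times2$ table with law (2.1), total $N$, and first row and column proportions $\alpha$ and $\beta$. Let $O$ be its first entry and $D$ its likelihood ratio statistic. Put

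$$v=N\alpha(1-\alpha)\beta(1-\beta),\qquad\gamma=\frac{(1-2\alpha)(1-2\beta)}{\sqrt v},\qquad Z=\frac{O-N\alpha\beta}{\sqrt v}.$$

Then $EZ=0$ and $EZ^2=N/(N-1)$. Let $x_o=\Phi^{-1}\{P(O\le o)\}$. Generate $O$ from a standard normal $\xi$ by setting $O=o$ when $x_{o-1}<\xi\le x_o$. Let $\eta(\xi)$ be the midpoint of this interval minus $\xi$.

We claim that if $v\ge C$, then $EZ^4\le C$ and, for $|\xi|\le c\sqrt v$,

$$|\eta|\le Cv^{-1/2},\qquad\Big|\int_0^\xi\eta\Big|\le C/v,\tag{A.1}$$

$$Z=\xi+\eta+\gamma(\xi^2-1)/6+O\{(1+|\xi|^3)/v\},\tag{A.2}$$

$$D=\xi^2+2\xi\eta-\gamma\xi/3+O\{(1+\xi^2)/v\}.\tag{A.3}$$

Let $e_1,\dots,e_4\ge v$ be the expected counts. For real $y=N\alpha\beta+z\sqrt v$, the corresponding entries are $o_i=e_i\pm z\sqrt v$, with plus signs on the diagonal. Direct calculation gives

$$\sum e_i^{-1}=v^{-1},\qquad \sum\pm e_i^{-1}=\gamma v^{-1/2},\qquad\sum\pm e_i^{-2}=\gamma v^{-3/2}.$$

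Let $\rho(y)$ be the signed square root of $2\sum o_i\log(o_i/e_i)$. The ratio $\rho/z$ is an analytic function of $z/\sqrt v$, uniformly bounded on a disc of fixed radius. Fix a small constant $c_1$. For $|z|\le c_1\sqrt v$,

$$\rho=z-\gamma z^2/6+O(|z|^3/v),\qquad\sqrt v\,\rho'(y)=1-\gamma z/3+O(z^2/v).$$

At integers $y$ in this range, Stirling's formula gives

$$P(O=y)=v^{-1/2}\phi(\rho)\exp[-\gamma z/2+O\{(1+z^2)/v\}].$$

Put $\rho_*=\rho+\gamma/6$. The function $\phi(\rho_*)\rho_*'$ has the same expansion. Its logarithm has first derivative $O\{(1+|z|)/\sqrt v\}$ and second derivative $O(1/v)$. Consequently,

$$P(O=o)=\big[\Phi\{\rho_*(o+\tfrac12)\}-\Phi\{\rho_*(o-\tfrac12)\}\big]e^{O\{(1+z^2)/v\}}.$$

Beyond $|z|=c_1\sqrt v$, the probabilities decay geometrically. Indeed, $P(O=o+1)/P(O=o)\le o_2o_3/(o_1o_4)\le1-c$ on the right, and the left side is symmetric. This gives $EZ^4\le C$, and it bounds the mass beyond that range by $Ce^{-c_1^2v/3}$.

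Now let $y=o+1/2$ have $0\le z\le c_1\sqrt v/2$. Summing the last display gives

$$P(O>o)=\{1-\Phi(\rho_*(y))\}\,e^{O\{(1+z^2)/v\}}.$$

The normal hazard rate at $w\ge-2$ is at least $c(1+|w|)$. Hence

$$x_o=\rho_*(o+\tfrac12)+O\{(1+|z|)/v\}.$$

The lower tail gives the same formula for negative $z$. Thus the intervals have length $O(v^{-1/2})$. Since $\eta$ integrates to zero over each of them, (A.1) follows. Also,

$$\rho(O)=\xi+\eta-\gamma/6+O\{(1+|\xi|)/v\}.$$

Squaring proves (A.3), and inverting the expansion of $\rho$ proves (A.2).

**Step 2.** Arrange the rows and columns of the full table in nondecreasing order of their totals. Visit the $\nu$ cells $t=(k,r)$ with $k<K$ and $r<R$, row by row. Write $a=K-k+1$ and $b=R-r+1$.

At cell $t$, take the subtable with rows $\ge k$ and columns $\ge r$. Merge the rows after $k$, and merge the columns after $r$. This gives a $2\times2$ table whose total $\hat N_t$ and proportions $\hat\alpha_t,\hat\beta_t$ are determined by the earlier cells. Given those cells, it follows (2.1). Generate it as in Step 1 from an independent normal variable $\xi_t$, obtaining $\hat v_t$, $Z_t$, and $D_t$. Then $S=\sum_t\xi_t^2$ is $\chi^2_\nu$ distributed.

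Let $N_t,\alpha_t,\beta_t,v_t$ be the same quantities for the table of expected counts. Here $\alpha_t$ depends only on $k$, and $\beta_t$ only on $r$. Our ordering ensures

$$\alpha_t\le1/a,\quad\beta_t\le1/b,\quad N_t\alpha_t\beta_t=\mu_t,\quad\mu_t/4\le v_t\le\mu_t.$$

Define

$$A_t=\frac{\hat\alpha_t}{\alpha_t}-1,\quad B_t=\frac{\hat\beta_t}{\beta_t}-1,\quad w_t=\frac{\hat v_t}{v_t}-1,\quad g_t=\frac{\hat N_t\alpha_t\beta_tA_tB_t}{\sqrt{v_t}}.$$

When all $\hat v_t$ are positive,

$$T_L=\sum_tD_t,\qquad T_P=\sum_t\big(\sqrt{1+w_t}\,Z_t+g_t\big)^2.\tag{A.4}$$

The first identity follows by telescoping. The second is Parseval's identity for the products of the orthogonal contrasts $I(k'=k)-\alpha_tI(k'\ge k)$ and $I(r'=r)-\beta_tI(r'\ge r)$. The normalized coefficient at $t$ is

$$\{O_t-\hat N_t\hat\alpha_t\hat\beta_t+\hat N_t(\hat\alpha_t-\alpha_t)(\hat\beta_t-\beta_t)\}/\sqrt{v_t}.$$

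The margins satisfy exact recursions. We have $A_{k1}=B_{1r}=0$ and

$$A_{k,r+1}-A_t=-\frac{\sqrt{\hat v_t}Z_t}{\alpha_t\hat N_t(1-\hat\beta_t)},\qquad B_{k+1,r}-B_t=-\frac{\sqrt{\hat v_t}Z_t}{\beta_t\hat N_t(1-\hat\alpha_t)}.\tag{A.5}$$

Write $t'\prec t$ if $k'<k$ and $r'<r$. Then

$$\frac{\hat N_t}{N_t}=\prod_{t'\prec t}(1+\zeta_{t'}),\qquad\zeta_t=\frac{\sqrt{\hat v_t}Z_t}{\hat N_t(1-\hat\alpha_t)(1-\hat\beta_t)}.\tag{A.6}$$

This holds because $1+\zeta_t=\hat N_{k+1,r+1}\hat N_{kr}/(\hat N_{k+1,r}\hat N_{k,r+1})$.

**Step 3.** Assume $\mu\ge C\log(e\nu)$, as the hypotheses of each theorem imply. For a small constant $c_0$, let

$$\mathcal I=\{s>0:|s-\nu|\le c_0(\mu+\sqrt{\nu\mu})\}.$$

Fix $s\in\mathcal I$ and $1\le u\le c_0\mu$. Put $\sigma^2=\max(1,s/\nu)$ and $\delta=\sigma\sqrt{\nu/\mu}$. Let $P_s$ be the law of $\xi$ given $S=s$. We shall prove that, with $P_s$-probability at least $1-Ce^{-u}$,

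$$|T_P-s|\le C\sigma^2\Big(u\delta+\frac{|s-\nu|}\mu\Big),\qquad|T_L-s|\le C(u\delta+\delta^2).\tag{A.7}$$

Set

$$U=\min(u+\log\nu,\nu),\qquad U'=U+\log^2(e\nu),\qquad L=C_1\sigma\sqrt U.$$

We first choose $C_1$ large. On $\mathcal I$ we have $\sigma^2\le2+2c_0\mu/\nu$. Thus $L^2/\mu$ is as small as required once $c_0$ is small and $\mu/\log(e\nu)$ is large. We also have

$$|s-\nu|\le C\sigma\sqrt{\nu\mu},\qquad\sqrt U\,U'+\sqrt{UU'(u+\log\nu)}\le Cu\sqrt\nu.\tag{A.8}$$

For the first inequality, treat $\nu\ge\mu$ and $\nu<\mu$ separately. For the second, use $U\le\min(2u,\nu)$ if $u\ge\log\nu$. Otherwise its left side is bounded by a power of $\log(e\nu)$.

Let $Q$ be the law under which the $\xi_t$ are independent $N(0,s/\nu)$ variables. If $1\le m<\nu$ and an event $\mathcal E$ depends only on the first $\nu-m$ coordinates, then

$$P_s(\mathcal E)\le C\sqrt{\nu/m}\;Q(\mathcal E)^{1/3}.\tag{A.9}$$

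To see this, note as in Diaconis and Freedman (1987) that the density ratio of these coordinates is $f_m(\nu-V)/f_\nu(\nu)$, where $V\sim\chi^2_{\nu-m}$ under $Q$. For $m\ge2$, it is at most $C\sqrt{\nu/m}$. For $m=1$, its $L^{3/2}(Q)$ norm is at most $C\sqrt\nu$, and Hölder's inequality applies.

**Step 4.** We next control the random margins. Let $J_t=\sum_{t'\prec t}\zeta_{t'}$. If every earlier cell has $|\xi_{t'}|\le L$ and $\Lambda_{t'}\le L$, define

$$\Lambda_t^2=\mu_tbA_t^2+\mu aB_t^2+\mu ab\Big(J_t^2+\sum_{t'\prec t}\zeta_{t'}^2\Big),$$

and call $t$ *live* if $\Lambda_t\le L$. If some earlier cell fails these bounds, set $\Lambda_t=0$ and call $t$ not live. Being live is predictable, that is, determined by the earlier coordinates. Let $\iota_t$ indicate that $t$ is live and $|\xi_t|\le L$.

At a live cell, $A_t$, $B_t$, and $\log(\hat N_t/N_t)$ are $O(L/\sqrt\mu)$. Hence $\hat v_t\asymp\mu_t$, Step 1 applies for $|\xi_t|\le L$, and $|\iota_tZ_t|\le C(1+|\xi_t|)$. The three coefficients of $Z_t$ in (A.5) and (A.6) are bounded in absolute value by

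$$\frac{C\beta_t}{\sqrt{\mu_t}}\le\frac C{b\sqrt\mu},\qqu\frac C{a\sqrt\mu},\qquad\frac C{ab\sqrt\mu},\tag{A.10}$$

respectively.

Let $E_t$ denote $Q$-expectation given the earlier coordinates, and put $\theta=|s/\nu-1|$. Then

$$\begin{aligned}|E_t\,\iota_tZ_t|&\le C(\theta+\nu^{-1/2})/\sqrt\mu,\\ |E_t\,\iota_t(Z_t^2-\xi_t^2)|&\le C\{\sigma^2\theta/\mu+(\nu\mu)^{-1/2}+(ab\mu)^{-1}\},\\ |E_t\,\iota_t(D_t-\xi_t^2)|&\le C\sigma^2/\mu.\end{aligned}\tag{A.11}$$

To prove this, observe from (A.2) that $|Z-\xi|\le C(1+\xi^2)/\sqrt\mu$ and

$$Z^2-\xi^2=2\xi\eta+\gamma\xi(\xi^2-1)/3+O\{(1+\xi^4)/\mu\}.$$

Integrate these expressions and (A.3) over $[-L,L]$ against the $N(0,s/\nu)$ density. Odd terms vanish. By (A.1) and integration by parts, $\xi\eta$ contributes $O(1/\mu)$. The three means are therefore $O(\sigma^2/\sqrt\mu)$, $O(\sigma^4/\mu)$, and $O(\sigma^2/\mu)$. This proves the third bound. It also proves the first two when $s/\nu\notin[1/2,2]$, since then $\sigma^2\le2\theta$.

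For variances in $[1/2,2]$, repeat the calculation with the derivative of the normal density with respect to its variance, which is again even. The first two means then have derivatives $O(\mu^{-1/2})$ and $O(\mu^{-1})$. At variance one, the untruncated means of $Z-\xi$ and $Z^2-\xi^2$ are exactly $0$ and $1/(\hat N_t-1)\le C/(ab\mu)$. By (A.2) and $EZ^4\le C$, truncation changes them by at most

$$C(\mu^{-1/2}e^{-L^2/4}+e^{-c\mu})\le C(\nu\mu)^{-1/2}.$$

This proves (A.11).

Now let $\mathbf V=(c_t\iota_tZ_t)_t$, with predictable coefficients $|c_t|\le C$. By (A.8) and (A.11), its vector of conditional means has length at most $C\sigma$. Its centered entries are conditionally sub-Gaussian with scale $C\sigma$.

Hsu, Kakade, and Zhang (2012) showed the following. If $E e^{\langle z,\mathbf W\rangle}\le e^{\|z\|^2/2}$ for all $z$, then for any fixed matrix $M$, the bound $\|M\mathbf W\|\le\|M\|_F+\sqrt{2y}\|M\|_{\rm op}$ holds with probability at least $1-e^{-y}$. Hence

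$$Q\{\|M\mathbf V\|>C\sigma(\|M\|_F+\sqrt y\,\|M\|_{\rm op})\}\le e^{-y}.\tag{A.12}$$

Each of the four parts of $\Lambda_t^2$ is bounded by some $\|M\mathbf V\|^2$ with $\|M\|_F\le1$. This follows from (A.10), from $\sum_{a'>a}a'^{-2}\le1/a$, and from the telescoping bound

$$\sum_{r'<r}\frac{\beta_{kr'}^2}{\mu_{kr'}}\le\frac1{\sum_{r'\ge r}\mu_{kr'}}\le\frac1{b\mu_t}.$$

Therefore the sub-exponential norm of $\Lambda_t^2$ under $Q$ satisfies

$$\|\Lambda_t^2\|_{\psi_1}\le C\sigma^2,\tag{A.13}$$

with $C$ independent of $C_1$.

Let $\mathcal G$ be the event that every $\iota_t$ equals one. Suppose first that $U=u+\log\nu<\nu$. Apply (A.9) to each predictable variable $\Lambda_t$, and to $\xi_1$, which has the same law as every $\xi_t$. A union bound gives $P_s(\mathcal G^c)\le Ce^{-u}$ for large $C_1$.

If $U=\nu$, then $\mathcal G$ holds on the whole sphere. There we have $|\xi_t|\le\sigma\sqrt\nu$ and $\|\mathbf V\|\le C\sigma\sqrt\nu$, so that $\Lambda_t\le L$.

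**Step 5.** At a live cell,

$$1+w_t=\frac{\hat N_t}{N_t}(1+A_t)\Big(1-\frac{\alpha_tA_t}{1-\alpha_t}\Big)(1+B_t)\Big(1-\frac{\beta_tB_t}{1-\beta_t}\Big).$$

On expanding, $A_t^2$ carries a factor $\alpha_t\le1/a$, and $B_t^2$ carries a factor $\beta_t\le1/b$. Thus

$$w_t=\frac{1-2\alpha_t}{1-\alpha_t}A_t+\frac{1-2\beta_t}{1-\beta_t}B_t+J_t+e_t,$$

where

$$|e_t|\le\frac{C\Lambda_t^2}{\mu\sqrt{ab}},\qquad|w_t|\le\frac{C\Lambda_t}{\sqrt\mu},\qquad|g_t|\le\frac{CL|B_t|}{\sqrt b}.\tag{A.14}$$

A given $Z_t$ enters fewer than $b$ of the $A$'s, fewer than $a$ of the $B$'s, and fewer than $ab$ of the $J$'s. By (A.10), on $\mathcal G$ we therefore have $\sum w_t=\sum h_tZ_t+\sum e_t$, with predictable $|h_t|\le C/\sqrt\mu$.

Set $w_t,e_t,g_t,h_t$ to zero at cells that are not live, and let $\tau=E_Q(\xi_t^2;|\xi_t|\le L)\le\sigma^2$. On $\mathcal G$, (A.4) becomes

$$T_P-s=\sum_t(W_t+\tau e_t)+2\sum_t\sqrt{1+w_t}\,g_t\iota_tZ_t+\sum_tg_t^2,\tag{A.15}$$

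where

$$W_t=\iota_t(Z_t^2-\xi_t^2)+w_t(\iota_tZ_t^2-\tau)+\tau h_t\iota_tZ_t.$$

By (A.11),

$$\sum_t|E_tW_t|\le C\sigma^2(\delta+|s-\nu|/\mu).$$

The last cell contributes at most $CL^3/\sqrt\mu\le C\sigma^2u\delta$ to each of the first two sums in (A.15), by (A.8). We omit it from those sums below.

Step 1 and (A.14) give

$$|W_t|\le C\mu^{-1/2}\{\sigma+\Lambda_t+\min(|\xi_t|,L)\}(\sigma^2+\xi_t^2).$$

At a live cell, the braces are at most $3L$. Taylor's formula therefore gives, for $|\lambda|\le c\sqrt\mu/(\sigma^2L)$,

$$E_te^{\lambda(W_t-E_tW_t)}\le\exp\{C\lambda^2\sigma^4(\sigma^2+\Lambda_t^2)/\mu\}.\tag{A.16}$$

Let $\mathcal B$ be a fixed subset of the last $m$ cells, and let $y\ge1$. The row-by-row order ensures that $\sum_{\mathcal B}(ab)^{-1/2}\le C\sqrt m$. Apply (A.13) and the triangle inequality for the $\psi_1$ norm. With $Q$-probability at least $1-Ce^{-y}$,

$$\sum_{\mathcal B}\Lambda_t^2\le C\sigma^2my,\qquad\sum_{\mathcal B}|e_t|\le C\sigma^2y\sqrt m/\mu.$$

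The exponential supermartingale from (A.16), together with $\sigma\le\sqrt\mu$, now yields

$$Q\Big\{\Big|\sum_{\mathcal B}(W_t-E_tW_t+\tau e_t)\Big|>\frac{C\sigma^3y(\sqrt m+\sqrt U)}{\sqrt\mu}\Big\}\le Ce^{-y}.\tag{A.17}$$

We transfer this bound to the sphere. If $u\ge\log\nu$, take all cells but the last as one block, put $y=6u$, and apply (A.9).

If $u<\log\nu$, let block $i\ge0$ contain the cells whose rank from the end lies in $(\nu2^{-i-1},\nu2^{-i}]$, again omitting the last cell. Use $y=3(u+i)$ for block $i$. By (A.9), the total failure probability is at most $C\sum_i2^{i/2}e^{-u-i}\le Ce^{-u}$. Moreover,

$$\sum_{i\le\log_2\nu}(u+i)\big(\sqrt{\nu2^{-i}}+\sqrt U\big)\le Cu\sqrt\nu.$$

In both cases, the first sum in (A.15) obeys the bound in (A.7).

**Step 6.** By (A.5) and (A.10), the sum of $\mu B_t^2/b$ over live cells is at most $\|M\mathbf V\|^2$. Here $M$ acts within each column by

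$$(z_a)_a\mapsto\Big(b^{-1/2}\sum_{a'>a}z_{a'}/a'\Big)_a.$$

Hardy's inequality gives $\|M\|_{\rm op}\le2$. Also, $\|M\|_F^2\le\sum_t(ab)^{-1}\le\log^2(e\nu)$.

If $U<\nu$, use (A.12) and (A.9). If $U=\nu$, use $\|\mathbf V\|\le C\sigma\sqrt\nu$. In view of (A.14), either argument shows that, with $P_s$-probability at least $1-Ce^{-u}$,

$$\sum_tg_t^2\le V_0:=C\sigma^4UU'/\mu.$$

Under $Q$, the second sum in (A.15) is a martingale with variance proxy $C\sigma^2\sum g_t^2$, plus a drift bounded by $C\sigma(\sum g_t^2)^{1/2}$. Consider the event that $\sum g_t^2\le V_0$ while this sum exceeds $C\sigma\sqrt{V_0(u+\log\nu)}$ in absolute value. Its $Q$-probability is at most $2e^{-3(u+\log\nu)}$, so its $P_s$-probability is at most $Ce^{-u}$.

By (A.8) and $\sigma^2U\le\mu$, both $V_0$ and $\sigma\sqrt{V_0(u+\log\nu)}$ are at most $C\sigma^2u\delta$. This proves (A.7) for $T_P$.

For $T_L$, we have $T_L-s=\sum\iota_t(D_t-\xi_t^2)$ on $\mathcal G$. By (A.3), each term is bounded by $C(1+|\xi_t|)/\sqrt\mu$. By (A.11), the conditional means total at most $C\delta^2$. A centered block sum is at most $C\sigma\sqrt{my/\mu}$ with $Q$-probability at least $1-2e^{-y}$. The dyadic blocks of Step 5, now used for every $u$, give a total of at most $Cu\delta$. The last cell contributes at most $CL/\sqrt\mu\le C\delta$. This completes the proof of (A.7).

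**Step 7.** Laurent and Massart (2000) proved that

$$P(S\ge\nu+2\sqrt{\nu y}+2y)\le e^{-y},\qquad P(S\le\nu-2\sqrt{\nu y})\le e^{-y}.$$

Hence $P(S\notin\mathcal I)\le2e^{-c\mu}$. For $x\ge\nu$, put $h=(x-\nu+\sqrt\nu)/x\le1$. The first inequality also gives

$$x/\nu\le C(1+\ell/\nu),\qquad h^2x\le C\ell,\qquad hx\le C(\ell+\sqrt{\nu\ell}).\tag{A.18}$$

Next, $-(\log f_\nu)'(s)=(s-\nu+2)/(2s)$. Since $h^2x\ge1$, this is at most $2h$ on $[x,x+1/h]$, and so $f_\nu(x)\le Ch\bar F(x)$. Integrating the same derivative gives

$$P(|S-x|\le y)\le Chy\,e^{Chy}\bar F(x),\qquad\ell\le C\{1+(x-\nu)^2/\nu\}.\tag{A.19}$$

When $\nu=1$ and $y>x/2$, the first bound holds because its right side exceeds one. Finally,

$$E(S;S\ge x)=\nu\bar F(x)+2xf_\nu(x)\le Cx\bar F(x).$$

Let $(T,\varepsilon)$ be $(T_P,\varepsilon_P)$ or $(T_L,\varepsilon_L)$. Let $\mathcal D$ be the symmetric difference of $\{T\ge x\}$ and $\{S\ge x\}$. On $\mathcal D$, we have $|T-S|\ge|S-x|$.

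For $s\in\mathcal I$ with $s\le2x$, (A.18) shows that the relevant bound in (A.7) is at most $Cu\varepsilon/h+|s-x|/2$. Therefore

$$P_s(\mathcal D)\le Ce^{-ch|s-x|/\varepsilon}+Ce^{-c\mu}.$$

By (A.19), for small $\varepsilon$ the integral of the first term is at most

$$C\sum_{i\ge1}e^{-ci}\,i\varepsilon\,e^{Ci\varepsilon}\,\bar F(x)\le C\varepsilon\bar F(x).$$

For $s\in\mathcal I$ with $s>2x$, we have $s-x>s/2$. After decreasing $c_0$ if necessary, the terms of (A.7) that do not involve $u$ are at most $s/4$. It follows that

$$P_s(\mathcal D)\le Ce^{-c\mu}+\begin{cases}Ce^{-c\nu\sqrt{\mu/s}}\le C\sqrt s/(\nu\sqrt\mu),&T=T_P,\\ Ce^{-c\sqrt\mu},&T=T_L.\end{cases}$$

In each case, the second term integrates over $s>2x$ to at most $C\varepsilon\bar F(x)$. Since $\ell\le\varepsilon^2\mu$, we also have $e^{-c\mu}\le C\varepsilon\bar F(x)$. Altogether,

$$P(\mathcal D)\le C\varepsilon\bar F(x).\tag{A.20}$$

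This proves Theorems 1 and 3(a).

For Theorem 3(b), (A.19) gives $\varepsilon_P\le C\sqrt{\ell/\mu}$ when $x\le4\nu$. Likewise, (A.18) gives $\ell\ge c\nu$, and hence $\varepsilon_L\le C\sqrt{\ell/\mu}$, when $x\ge2\nu$. There are three cases.

- If $x\le2\nu$, then $\{T_H\ge x\}=\{T_P\ge x\}$.
- If $x\ge4\nu$, then $\{T_H\ge x\}=\{T_L\ge x\}$, because $\log y\le y-1$ implies $T_L\le2T_P$.
- Otherwise, $\{T_P\ge x,T_L\ge x\}\subset\{T_H\ge x\}\subset\{T_L\ge x\}$.

In every case, (A.20) gives the result.

For Theorem 4, generate the $K$ tables independently by Step 1, and multiply the $k$th variable $Z$ by $(1-1/n_k)^{1/2}$. This preserves (A.2) and makes $EZ^2=1$ exactly. With every cell live, the second bound in (A.11) then holds without the term $(ab\mu)^{-1}$. Since $T_I-s=\sum(Z_t^2-\xi_t^2)$, Step 5 applies with $\Lambda_t=w_t=e_t=g_t=h_t=0$. Step 7 is unchanged. This completes the proof.

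## APPENDIX B: PROOF OF THEOREM 2

The converse follows from Theorem 1, so we prove necessity. Write

$$m=n/K,\qquad q=n_{\cdot1}/n,\qquad v=mq(1-q),\qquad\gamma=(1-2q)/\sqrt v.$$

Constants may now depend on the compact set containing $q$. Under (2.1), the $O_{k1}$ are independent $\mathrm{Bin}(m,q)$ variables conditioned on their sum. With $z_k=(O_{k1}-mq)/\sqrt v$, we have $\sum z_k=0$ and $T_P=\|z\|^2$.

**Step 1.** Suppose that (2.4) holds but the conclusion fails. Passing to a subsequence, there is a constant $\epsilon>0$ for which one of the following holds:

(a) $K/m\to0$ and $\ell_n\ge\epsilon(mK^2)^{1/3}$;

(b) $K\ge\epsilon m$ and $\ell_n\ge\epsilon m$.

Let $S\sim\chi^2_\nu$. Let $g=g_n$ be continuous, nonnegative, nondecreasing, and constant beyond a point $x$ with $\ell(x)\le\ell_n$. If $g(\nu)=o\{Eg(S)\}$, then integrating (2.4) against $dg$ gives

$$Eg(T_P)/Eg(S)\to1.\tag{B.1}$$

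We contradict (B.1) in each case.

**Step 2.** In case (a), take $x=\epsilon(mK^2)^{1/3}$ and $g(w)=\exp\{\min(w-x,0)\}$. Then

$$x/K\to\infty,\qquad x/m\to0,\qquad x^2/(Km)\to0.$$

In particular, $\ell(x)\sim x/2$, and (B.1) applies.

The vector $z$ lies on a shifted lattice in the hyperplane $\sum z_k=0$. This lattice has basis $(\mathbf e_k-\mathbf e_{k+1})/\sqrt v$ and cell volume $\mathcal V=\sqrt K\,v^{-(K-1)/2}$. Let $\phi_0$ be the standard normal density on the hyperplane. For $\|z\|^2\le3x$, Stirling's formula gives

$$P(z)=\mathcal V\phi_0(z)\exp\Big\{\frac\gamma6\sum z_k^3+O\Big(\frac{K+\sum z_k^4}m\Big)\Big\}.$$

Choose $\eta_n\to0$ with $\eta_n\gg x^2/(Km)$. On the hyperplane, define

$$\mathcal A=\Big\{\|y\|^2\le2x,\ \sum y_k^4\le\eta_nm\Big\},\qquad F(y)=\phi_0(y)g(\|y\|^2)e^{\gamma\sum y_k^3/6}.$$

Consider a lattice point $z$ whose centered cell meets $\mathcal A$, and let $y$ be uniform on that cell. Since $\|y-z\|_\infty\le v^{-1/2}$, we have $\|z\|^2\le3x$ and $\sum z_k^4=o(m)$. Also,

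$$|\log F(y)-\log F(z)|\le|\langle z,y-z\rangle|+o(1).$$

The inner product is centered and sub-Gaussian, with variance proxy $O(x/m)=o(1)$. Hence the integral of $F$ over the cell is at most $\{1+o(1)\}P(z)g(\|z\|^2)$.

Let $G$ have density $\phi_0$. Summing over cells and using the symmetry of $\mathcal A$, we obtain

$$Eg(T_P)\ge\{1-o(1)\}\,E\Big[g(\|G\|^2)\cosh\Big(\frac\gamma6\sum G_k^3\Big);G\in\mathcal A\Big].\tag{B.2}$$

Reweight the law of $G$ by $g(\|G\|^2)$. The direction $\Theta=G/\|G\|$ remains uniform and independent of the length. The log density of $\|G\|^2$ has slope at least $1/2$ below $x$ and at most $-1/2+o(1)$ above $x$. Thus $\|G\|^2/x\to1$ in probability. Since $E\sum\Theta_k^4\le C/K$, the reweighted probability of $\mathcal A$ tends to one.

Under the original Gaussian law,

$$E\Big(\sum G_k^3\Big)^2=6(K-1)(K-2)/K\asymp K.$$

The $L^4$ and $L^2$ norms of cubic Gaussian polynomials are comparable. The Paley–Zygmund inequality, with Markov's inequality for $\|G\|^2$, therefore gives $P(|\sum\Theta_k^3|\ge c/K)\ge c$. Finally, $\gamma x^{3/2}/K\ge c\epsilon^{3/2}$. Thus (B.2) implies $\liminf Eg(T_P)/Eg(S)>1$, contradicting (B.1).

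**Step 3.** In case (b), $K\to\infty$. If $m=1$, then $T_P=K$ identically and (2.4) fails, so assume $m\ge2$. Let $Z$ be a standardized $\mathrm{Bin}(m,q)$ variable, and put

$$\psi(t)=E\exp\{t(Z^2-\gamma Z)/2\}.$$

For all complex $w$,

$$Ee^{wZ}=e^{w^2/2}(1+\gamma w^3/6)+O(m^{-1}e^{C|w|^2}).$$

For $|w|\le c\sqrt m$, this follows by expanding the logarithm. For larger $|w|$, it follows from the bound $|Ee^{wZ}|\le e^{C|w|^2}$.

Substitute $w=\sqrt t\,\xi-t\gamma/2$, with $\xi$ standard normal, and take expectations. The terms of first order in $\gamma$ are odd in $\xi$ and vanish. Thus $\psi(t)=(1-t)^{-1/2}+O(1/m)$ on a fixed complex disc about zero.

The first two moments of $Z^2-\gamma Z$ are $1$ and $3-2/m$. Cauchy's estimates therefore give

$$\psi(t)\sqrt{1-t}=1-\frac{t^2}{4m}+O\Big(\frac{|t|^3}m\Big).\tag{B.3}$$

Choose $t>0$ by

$$Kt^2=\epsilon_1\max\{m,\min(\ell_n,\sqrt K)\},$$

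where the constant $\epsilon_1$ is small in terms of $\epsilon$. Then $t$ is small, $Kt^2\to\infty$, and $Kt^2\le c\ell_n$ with $c$ as small as needed.

Let $Z_1,\dots,Z_K$ be independent under $P_t$, each having the law of $Z$ reweighted by $\exp\{t(Z^2-\gamma Z)/2\}$. Then

$$Ee^{tT_P/2}=\psi(t)^K\,\frac{P_t(\sum Z_k=0)}{P_0(\sum Z_k=0)}.$$

The second differences of the binomial log probabilities are at most $-4/(m+2)$, and the reweighting adds $t/v$. The reweighted law is therefore log-concave, as are its convolutions. Its fourth moment is bounded. Its variance is $\{1+o(1)\}/(1-t)$, because along subsequences either $m\to\infty$ or $t\to0$. The sum is asymptotically normal by Lyapunov's theorem.

A log-concave, asymptotically normal sequence of integer-valued laws with diverging scale satisfies the uniform local limit theorem (Bender 1973). The ratio of point probabilities above is thus at most $\{1+o(1)\}\sqrt{1-t}$. By (B.3),

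$$Ee^{tT_P/2}\le\{1+o(1)\}e^{-\epsilon_1/8}(1-t)^{-\nu/2}.\tag{B.4}$$

Now take $x=\nu(1+4t)$ and $g(w)=\exp\{t\min(w,x)/2\}$. By (A.19), $\ell(x)\le\ell_n$. After reweighting by $e^{tS/2}$, the variable $S$ has mean at most $\nu(1+2t)$ and standard deviation $O(\sqrt\nu)=o(\nu t)$. Hence $Eg(S)\sim(1-t)^{-\nu/2}$. Since $\nu t^2\to\infty$, we also have $g(\nu)=o\{Eg(S)\}$. As $g(w)\le e^{tw/2}$, (B.4) contradicts (B.1). This completes the proof.

## APPENDIX C: PROOF OF THEOREM 5

By (C1), $KR_j\le n/\mu_j^*=o(n)$ and $\log p=o(n)$. By Chernoff's bound, every margin of table $j$ is at least half its mean, except with probability

$$(K+R_j)e^{-\mu^*_j/8}=o(p^{-2}).$$

Outside this event, the smallest expected count is at least $\mu_j^*/4$. Also, $\ell\le2\log p$ and $\log\nu_j\le\log p$. For $j\notin\mathcal S_T$, apply Theorem 3(b) conditionally on the margins, or Theorem 1 under (C3). Averaging over the margins proves the first assertion.

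For $j\in\mathcal S_T$, let $\hat\omega_j$ be the sample version of $\omega_j$. The Cauchy–Schwarz and Pinsker inequalities give $\min(T_P,T_L)\ge n\hat\omega_j^2$, and hence also $T_H\ge n\hat\omega_j^2$.

Bound $\hat\omega_j$ from below by summing the sample covariances with the signs of their population values. This sum has mean $(1-1/n)\omega_j$, and changing one observation alters it by at most $6/n$. The bounded differences inequality gives

$$P(\hat\omega_j<\omega_{\min}/2)\le e^{-cn\omega_{\min}^2}.$$

The critical value is at most $2\nu_j+6\log p=o(n)$. A union bound therefore proves $P(\widehat{\mathcal S}\supset\mathcal S_T)\to1$. Finally, $P(\widehat{\mathcal S}\not\subset\mathcal S_T)\le\{1+o(1)\}pp_c$. This completes the proof.

## REFERENCES

Barndorff-Nielsen, O. E. (1986), "Inference on Full or Partial Parameters Based on the Standardized Signed Log Likelihood Ratio," *Biometrika*, 73, 307–322.

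Bender, E. A. (1973), "Central and Local Limit Theorems Applied to Asymptotic Enumeration," *Journal of Combinatorial Theory*, Series A, 15, 91–111.

Cochran, W. G. (1954), "Some Methods for Strengthening the Common χ² Tests," *Biometrics*, 10, 417–451.

Cui, H., Li, R., and Zhong, W. (2015), "Model-Free Feature Screening for Ultrahigh Dimensional Discriminant Analysis," *Journal of the American Statistical Association*, 110, 630–641.

Diaconis, P., and Freedman, D. (1987), "A Dozen de Finetti-Style Results in Search of a Theory," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23, 397–423.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Fang, X., and Koike, Y. (2023), "From p-Wasserstein Bounds to Moderate Deviations," *Electronic Journal of Probability*, 28.

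Fang, X., Liu, S.-H., and Shao, Q.-M. (2023), "Cramér-Type Moderate Deviation for Quadratic Forms With a Fast Rate," *Bernoulli*, 29.

Guo, X., Ren, H., Zou, C., and Li, R. (2023), "Threshold Selection in Feature Screening for Error Rate Control," *Journal of the American Statistical Association*, 118, 1773–1785.

Harremoës, P., and Tusnády, G. (2012), "Information Divergence Is More χ²-Distributed Than the χ²-Statistics," in *Proceedings of the IEEE International Symposium on Information Theory*.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors," *Electronic Communications in Probability*, 17, no. 52.

Huang, D., Li, R., and Wang, H. (2014), "Feature Screening for Ultrahigh Dimensional Categorical Data With Applications," *Journal of Business & Economic Statistics*, 32, 237–244.

Irwin, J. O. (1949), "A Note on the Subdivision of χ² Into Components," *Biometrika*, 36, 130–134.

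Kallenberg, W. C. M. (1985), "On Moderate and Large Deviations in Multinomial Distributions," *The Annals of Statistics*, 13, 1554–1580.

Komlós, J., Major, P., and Tusnády, G. (1975), "An Approximation of Partial Sums of Independent RV's, and the Sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111–131.

Lancaster, H. O. (1949), "The Derivation and Partition of χ² in Certain Discrete Distributions," *Biometrika*, 36, 117–129.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Mirakhmedov, S. M. (2020), "The Probabilities of Large Deviations for a Certain Class of Statistics Associated With Multinomial Distribution," *ESAIM: Probability and Statistics*, 24, 581–606.

Morris, C. (1975), "Central Limit Theorems for Multinomial Sums," *The Annals of Statistics*, 3, 165–188.

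Pearson, E. S. (1947), "The Choice of Statistical Tests Illustrated on the Interpretation of Data Classed in a 2 × 2 Table," *Biometrika*, 34, 139–167.

von Bahr, B. (1967), "Multi-Dimensional Integral Limit Theorems for Large Deviations," *Arkiv för Matematik*, 7, 89–99.

Zhang, Q. (2026), "Categorical Distance Correlation Under General Encodings and Its Application to High-Dimensional Feature Screening," arXiv:2601.13454.

Zubkov, A. M., and Serov, A. A. (2013), "A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law," *Theory of Probability and Its Applications*, 57, 539–544.
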